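# Learning Superpositions of Gaussian States via Compression: Near-optimal Sample Complexity without an Energy Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the compression method for density estimation, due to Ashtiani, Ben-David, Harvey, Liaw, Mehrabian and Plan, to quantum states. A class of pure states with a small compression scheme can be learned from few copies, even when its metric entropy is infinite.

We apply the method to superpositions of $k$ Gaussian states on $n$ bosonic modes. We show that $\widetilde\Theta(kn^2/\varepsilon)$ copies are necessary and sufficient to learn such a state to infidelity $\varepsilon$. The bound does not depend on the energy, on the separation of the components, or on how strongly they cancel. The learner is also agnostic: from $\widetilde O(kn^2/\varepsilon^2)$ copies of any state, it finds a superposition whose fidelity is within $\varepsilon$ of the best. At the level of sample complexity, this answers the question of Bittel, Mele, Eisert and Mele of whether energy-independent tomography extends beyond Gaussian states.

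## 1 Introduction

Learning a quantum state from independent copies is the quantum form of density estimation. States of light live in an infinite-dimensional space, so the task requires a structural assumption. A bound on the energy makes it possible, at a cost exponential in the number of modes [18]. Gaussian states are much easier: $\Theta(n^2/\varepsilon)$ copies give infidelity $\varepsilon$, whatever the energy [9].

Bittel, Mele, Eisert and Mele [4] asked whether tomography can be made energy-independent for near-Gaussian or more general states, and how robust it is to noise. A standard measure of non-Gaussianity is the *Gaussian rank*, the least number of Gaussian states needed to write a state as a superposition [12, 15]. Cat states and finite grid states have this form, and states of finite stellar rank are limits of such superpositions. This paper determines the sample complexity of learning states of Gaussian rank $k$, up to one logarithmic factor.

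### 1.1 The state learning framework

A *state* $\rho$ is a positive operator of trace one. A *pure state* is a unit vector $\psi$, and $[\psi]$ denotes the projection onto it. A *learner* with $N$ copies is a measurement of $\rho^{\otimes N}$ whose outcome is a pure state $\hat\psi$. For a class $\mathcal F$ of pure states, put
$$\operatorname{err}(\rho,\psi)=1-\langle\psi,\rho\psi\rangle,\qquad \operatorname{opt}(\rho)=\inf_{\psi\in\mathcal F}\operatorname{err}(\rho,\psi).$$
For pure $\rho$, this error is the squared trace distance. In the *realizable* setting $\operatorname{opt}(\rho)=0$. In the *agnostic* setting $\rho$ is arbitrary and may be mixed.

**Definition 1.1.** $\mathcal S_{n,k}$ is the class of unit vectors $\sum_{i=1}^k c_ig_i$, where the $c_i$ are complex numbers and the $g_i$ are pure Gaussian states on $n$ modes.

### 1.2 Compression schemes for quantum states

Ashtiani et al. [2] describe a distribution by a few of its samples and a few bits. The samples supply a coordinate system, in which bounded precision is enough. The learner tries every description and selects among the resulting candidates. Descriptions of components combine into a description of their mixture, which yields near-optimal bounds for Gaussian mixtures with unbounded parameters.

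Two obstacles arise for quantum states. The first is that measuring a subset of the copies disturbs it, so the learner cannot try all subsets. We therefore keep just one consequence of compression: each candidate has a test, and on any input the acceptance probabilities of all tests have a bounded sum. This is an operator inequality, and we show that it suffices for learning.

The second obstacle is interference. Every heavy component of a mixture shows up in the sample. The components of a superposition may have huge coefficients and almost cancel, leaving a state that resembles none of them. Most of the paper deals with this.

### 1.3 Main results

All implicit constants are absolute.

**Theorem 1.2.** *Let $n,k\ge1$, $\varepsilon\in(0,1/2]$ and $\lambda\in(0,1]$. There is a learner that uses*
$$O\!\left(\frac{kn^2}{\lambda\varepsilon}\log\frac{kn}{\varepsilon}\right)$$
*copies of an arbitrary $n$-mode state $\rho$ and outputs $\hat\psi\in\mathcal S_{n,k}$ with*
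$$\mathbf E\operatorname{err}(\rho,\hat\psi)\le(1+\lambda)\operatorname{opt}(\rho)+\varepsilon,$$
*where $\operatorname{opt}$ is taken over $\mathcal S_{n,k}$.*

Taking $\lambda=1$ gives $\widetilde O(kn^2/\varepsilon)$ copies in the realizable setting, or $\widetilde O(kn^2/\varepsilon^2)$ copies for trace distance $\varepsilon$. Taking $\lambda=\varepsilon$ gives error $\operatorname{opt}+2\varepsilon$ for every value of $\operatorname{opt}$. The excess error is nonnegative, so Markov's inequality turns these into guarantees with constant probability.

**Theorem 1.3.** *Let $k\ge2$ and $\varepsilon\le1/4$. A learner with expected error at most $\varepsilon$ on every state in $\mathcal S_{n,k}$ needs $\Omega(kn^2/\varepsilon)$ copies.*

**Our techniques.** We group the components into *blocks* with nearly orthogonal spans. Then $2n+3$ copies of a block supply its coordinate system, and the blocks combine much as the components of a mixture do in [2].

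The main task is to describe a block of $s$ components, in its own coordinates, with $\widetilde O(sn^2)$ bits. A Wronskian argument shows that the components can be truncated to polynomials of degree $\operatorname{poly}(k,n,\log(1/\varepsilon))$, however deep the cancellation. A volume bound in the group of Gaussian unitaries counts the possible relative positions of the components. A sign-pattern bound then handles the unbounded coefficients.

**Computational efficiency.** The result is information-theoretic. The measurement acts jointly on the copies and is obtained from a minimax theorem.

**Paper outline.** Section 2 collects preliminaries and Section 3 discusses the model. Section 4 develops compression schemes. Sections 5 and 6 prove Theorems 1.2 and 1.3. Two auxiliary proofs are in the appendices.

### 1.4 Related work

Mele et al. [18] gave bounds polynomial in the energy $E$ for Gaussian states, and also treated energy-constrained states prepared with few non-Gaussian gates. Bittel et al. [4] reduced the dependence for Gaussian states to doubly logarithmic. Some dependence is unavoidable with Gaussian measurements [11]. Covariant joint measurements remove it [9, 11], and Rubin [19] removes it using blocks of $O(n)$ copies. The lower bound of [10] adapts a construction from [2]. Agnostic learning with respect to a single Gaussian state is studied in [1].

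For superpositions, one can discretize the parameters and use a method for finite classes [3]. The resulting bound grows with both $E$ and $\sum_i|c_i|$. We know of no published energy-independent bound for any $k\ge2$.

| Gaussian rank | Copies for infidelity $\varepsilon$ | Dependence on energy | Reference |
|---|---|---|---|
| $1$ | $\widetilde O(n^3/\varepsilon)$ | doubly logarithmic | [4] |
| $1$ | $\Theta(n^2/\varepsilon)$ | none | [9] |
| $k$ | $O(kn^2\log(kn/\varepsilon)/\varepsilon)$ | none | this paper |
| $k\ge2$ | $\Omega(kn^2/\varepsilon)$ | none | this paper |

Several ingredients have precedents. Lemma 4.4 follows the mixture lemma of [2]. For the vacuum state, Lemma 2.2 is the resolution of the identity behind [9, 11]. Telescoping an entropy over the samples goes back to Yang and Barron [23], and is used in quantum de Finetti theorems [5]. Wronskians are a classical tool for sums of exponentials of polynomials [20].

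## 2 Preliminaries

**Basic notation.** The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences. For unit vectors, let $d(x,y)=\min_\theta\|x-e^{i\theta}y\|$. The function $\operatorname{err}(\rho,\cdot)$ is $1$-Lipschitz for $d$.

For positive matrices, let $\mathrm{KL}(X\|Y)=\operatorname{Tr}X(\log X-\log Y)$. It does not increase when a channel is applied to both arguments, or when $Y$ increases. For these facts, the gentle measurement lemma and semidefinite duality, see [22].

**Gaussian states.** We use the Bargmann representation [14]. The $n$-mode space $\mathcal H$ consists of the entire functions on $\mathbb C^n$ with
$$\|f\|^2=\pi^{-n}\int|f(z)|^2e^{-|z|^2}dz<\infty.$$
They satisfy $|f(z)|\le\|f\|e^{|z|^2/2}$. Homogeneous polynomials of different degrees are orthogonal. The vacuum $|0\rangle$ is the constant $1$. A pure Gaussian state is a unit vector $g_q$ proportional to $e^q$, where
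$$q(z)=b^{\mathsf T}z+\tfrac12z^{\mathsf T}Az,\qquad A=A^{\mathsf T},\quad\|A\|<1.$$
We write $\|q\|=|b|+\|A\|$.

A *Gaussian unitary* is a product $U=D(\alpha)S$ of a displacement and a symplectic unitary. Up to phases, these form the group $\mathcal G=\mathbb C^n\rtimes \mathrm{Sp}(2n,\mathbb R)$, which acts transitively on Gaussian states. The stabilizer of the vacuum consists of the *passive* unitaries, which are the unitary changes of the variable $z$.

For a Gaussian state $h=U|0\rangle$, let $\Pi_T(h)$ be the projection onto $\{Up:p\text{ a polynomial},\ \deg p\le T\}$. It depends only on $h$ and $T$, and has rank at most $(T+1)^n$.

### 2.1 Distances and volumes

**Lemma 2.1.** *(a) If $d(g_q,|0\rangle)\le1/2$, then $\|q\|\le4\,d(g_q,|0\rangle)$. (b) If $\|q\|,\|q'\|\le1/(8n)$, then $d(g_q,g_{q'})\le Cn\|q-q'\|$.*

*Proof.* Let $\beta=d(g_q,|0\rangle)$. The terms of $e^q$ of degree at most two give
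$$1+|b|^2+\tfrac12\|A+bb^{\mathsf T}\|^2\le\|e^q\|^2\le(1-\beta^2)^{-1},$$
and (a) follows. For (b), we have
$$|e^{q(z)}-e^{q'(z)}|\le\|q-q'\|(1+|z|^2)e^{(1+|z|^2)/(8n)}.$$
Integrating gives $\|e^q-e^{q'}\|\le Cn\|q-q'\|$, and both vectors have norm at least $1$. ∎

From now on, $m=2n+3$. The next lemma is proved in Appendix A.

**Lemma 2.2 (averaging).** *There is a Haar measure $\nu$ on $\mathcal G$ such that:*

*(a) for every positive trace-class operator $X$ on $\mathcal H^{\otimes m}$,*
$$\int U^{\otimes m}X(U^\dagger)^{\otimes m}\,d\nu(U)\le(\operatorname{Tr}X)\,\mathrm{Id};$$

*(b) for every Gaussian state $g$ and $\beta\in(0,1]$,*
$$\nu\{U:d(U|0\rangle,g)\le\beta\}\ge(c\beta/n)^{n^2+3n}.$$

### 2.2 Bounds on net sizes

**Lemma 2.3.** *Let $\Phi:\mathbb R^P\to\mathcal H$ be a polynomial map of degree at most $\Delta$, and let $\eta\le1/2$. Suppose $N$ unit vectors lie within $\eta$ of the image of $\Phi$ and at distance at least $6\eta$ from each other. Then $N\le(C\Delta/\eta)^{2P}$.*

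*Proof.* Choose an image point near each vector. After normalization, these points are $2\eta$-separated. A random real hyperplane through the origin separates a given pair with probability at least $\eta/2$. Hence some $J=P+\lceil4\eta^{-1}\log N\rceil$ hyperplanes avoid all the points and separate all pairs.

By Warren's theorem [21], $J\ge P$ real polynomials of degree at most $\Delta$ in $P$ variables have at most $(4e\Delta J/P)^P$ strict sign patterns. So $y=N^{1/P}$ satisfies $y\le C\Delta(1+\log y)/\eta\le C\Delta\sqrt y/\eta$. ∎

## 3 Justification for the model

We put no bound on the coefficients $c_i$, because familiar non-Gaussian states arise when the coefficients diverge.

**Proposition 3.1.** *Let $U$ be a Gaussian unitary and $p$ a polynomial of degree $r$. Then $Up$ is a limit of linear combinations of $\binom{n+r}{r}$ Gaussian states. If $r\le2$, two Gaussian states suffice.*

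*Proof.* Substitute $(e^{uz_i}-1)/u$ for each $z_i$ in $p$. The result is a combination of at most $\binom{n+r}r$ exponentials of linear forms, and it tends to $p$ in $\mathcal H$ as $u\to0$. If $p=p(0)+q$ has degree at most two, use $p(0)+(e^{uq}-1)/u$ instead. Finally apply $U$. ∎

These states $Up$ are the states of stellar rank at most $r$ [8]. They have $\operatorname{opt}=0$ for $k=\binom{n+r}r$, so Theorem 1.2 learns them with no energy bound.

The proposition also shows why rounding the parameters fails. In $(e^{uq}-1)/u$, a rounding error in the exponent is magnified by $1/u$, although the energy stays bounded as $u\to0$.

## 4 Compression schemes

### 4.1 Definition

**Definition 4.1.** A class $\mathcal F$ of pure states *admits $(M,t)$ compression with accuracy $\varepsilon$* if there is a countable family of states $\psi_a\in\mathcal F$ and operators $0\le Q_a\le\mathrm{Id}$ on $\mathcal H^{\otimes M}$ such that:

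1. $\sum_aQ_a\le e^t\,\mathrm{Id}$;
2. for every state $\rho$, some label $a$ satisfies $\operatorname{Tr}(Q_a\rho^{\otimes M})\ge1-\varepsilon^2$ and $\operatorname{err}(\rho,\psi_a)\le\operatorname{opt}(\rho)+\varepsilon$.

Classically, $Q_a$ would indicate that some message formed from the sample decodes to candidate $a$, and $e^t$ would count the messages.

### 4.2 From compression to learning

Call $\mathcal F$ *stable* if every nonzero weak limit of its members is a multiple of a norm limit of its members. This property is used only to keep the output inside $\mathcal F$.

**Theorem 4.2 (compression implies learning).** *Let $\mathcal F$ be stable and admit $(M,t)$ compression with accuracy $\varepsilon$. For every $N\ge1$ and $\lambda\in(0,1]$, some learner with $M+N$ copies outputs $\hat\psi\in\mathcal F$ with*
$$\mathbf E\operatorname{err}(\rho,\hat\psi)\le(1+\lambda)\operatorname{opt}(\rho)+\frac{2(t+1)}{\lambda N}+5\varepsilon\quad\text{for all }\rho.$$

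*Proof.* We first treat a known prior that gives probabilities $p_i$ to finitely many finite-rank states $\rho_i$. Let $a(i)$ be the label that Definition 4.1 gives for $\rho_i$. Sums over $a$ range over these labels.

*The first $M$ copies leave little entropy.* Let $P_a$ be the spectral projection of $Q_a$ onto $[1/2,1]$. Then $P_a\le2Q_a$ and $\operatorname{Tr}(P_{a(i)}\rho_i^{\otimes M})\ge1-2\varepsilon^2$. Let $\tau_i$ be the normalization of $P_{a(i)}\rho_i^{\otimes M}P_{a(i)}$. By the gentle measurement lemma, it is within trace distance $2\varepsilon$ of $\rho_i^{\otimes M}$. Define
$$X_a^{j}=\sum_{i:\,a(i)=a}p_i\,\tau_i\otimes\rho_i^{\otimes j},\qquad X^j=\sum_aX_a^j,\qquad H_j=-\sum_a\mathrm{KL}(X_a^j\|X^j).$$
These operators have finite rank, and $H_j\ge0$ because $X_a^j\le X^j$. Measuring $P_a$ and applying Jensen's inequality gives
$$H_0\le\sum_a\operatorname{Tr}X_a^0\,\log\frac{\operatorname{Tr}P_aX^0}{\operatorname{Tr}X_a^0}\le\log\sum_a\operatorname{Tr}P_aX^0\le t+1.$$
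So we can fix $j<N$ with $H_j-H_{j+1}\le(t+1)/N$.

*A small entropy drop gives a good measurement.* Measure the last copy with $\{[\psi_a],\mathrm{Id}-[\psi_a]\}$ and discard it. This maps $X_a^{j+1}$ to a pair $(B_a,B_a')$, and $X^{j+1}$ to a pair $(Z_a,Z_a')$. We have $B_a+B_a'=X_a^j$ and
$$\sum_a\operatorname{Tr}B_a'=e^*:=\sum_ip_i\operatorname{err}(\rho_i,\psi_{a(i)}).$$
Put $R_a=Z_a+e^{-\lambda}Z_a'$. If a measurement $(F_a)$ of $\tau_i\otimes\rho_i^{\otimes j}$ has average error $\hat e$, then
$$\sum_a\operatorname{Tr}F_aR_a=1-(1-e^{-\lambda})\hat e.$$
Take an optimal measurement. By semidefinite duality, this value equals $\operatorname{Tr}Y$ for some $Y$ with $Y\ge R_a$ for all $a$. The monotonicity properties of $\mathrm{KL}$ give
$$\begin{aligned}\mathrm{KL}(X_a^j\|Y)\le\mathrm{KL}(X_a^j\|R_a)&\le\mathrm{KL}(B_a\|Z_a)+\mathrm{KL}(B_a'\|e^{-\lambda}Z_a')\\&\le\mathrm{KL}(X_a^{j+1}\|X^{j+1})+\lambda\operatorname{Tr}B_a'.\end{aligned}$$
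Summed over $a$, the left side is $-H_j+\mathrm{KL}(X^j\|Y)\ge-H_j-\log\operatorname{Tr}Y$. Therefore
$$(1-e^{-\lambda})\hat e\le-\log\operatorname{Tr}Y\le\lambda e^*+(t+1)/N.$$
Now use $1-e^{-\lambda}\ge\lambda/(1+\lambda)$, and replace $\tau_i$ by $\rho_i^{\otimes M}$ at a cost of $2\varepsilon$. The average error is then at most
$$(1+\lambda)\sum_ip_i\operatorname{opt}(\rho_i)+\frac{2(t+1)}{\lambda N}+4\varepsilon.\tag{1}$$

*Removing the prior.* The weak closure $\mathcal K$ of $\mathcal F$ is compact and metrizable, and $1-\langle\phi,\rho\phi\rangle$ is continuous on it. Measurements with outcomes in $\mathcal K$ correspond to unital positive maps from $C(\mathcal K)$ to the bounded operators on $\mathcal H^{\otimes(M+N)}$. These form a convex set that is compact under pointwise weak operator convergence. The risk at each $\rho$ is affine and continuous on this set.

By the minimax theorem, a single measurement satisfies (1) for all finite priors. It therefore satisfies the corresponding bound for each finite-rank $\rho$, and by continuity for every $\rho$.

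On outcome $\phi\ne0$, output the first member of a fixed countable dense subset of $\mathcal F$ that is within $\varepsilon$ of $\phi/\|\phi\|$ in the metric $d$. One exists by stability. On outcome $0$, output any member. This adds at most $\varepsilon$ to the error. ∎

### 4.3 Combining schemes

Our building blocks are classes whose members can be located from $m$ copies.

**Definition 4.3.** A set $\mathcal B$ of unit vectors is *$t$-anchored at precision $\gamma$* if it has a countable $\gamma$-net $\mathcal N\subseteq\mathcal B$ for $d$, with random unit vectors $(\chi_\phi)_{\phi\in\mathcal N}$ such that
$$d(\chi_\phi,\phi)\le\gamma\ \text{ always},\qquad\sum_{\phi\in\mathcal N}\mathbf E\big([\chi_\phi]^{\otimes m}\big)\le e^t\,\mathrm{Id}.$$

**Lemma 4.4 (compressing superpositions).** *Let $\gamma=c_0\varepsilon/k$ for a small absolute constant $c_0$. For $s\le k$, let $\mathcal B_s\subseteq\mathcal S_{n,s}$ be $st$-anchored at precision $\gamma$. Suppose each member of $\mathcal S_{n,k}$ is a linear combination of vectors $x_i\in\mathcal B_{s_i}$ with $\sum s_i\le k$ and $|\langle x_i,x_j\rangle|\le\gamma$ for $i\ne j$. Then $\mathcal S_{n,k}$ admits $(M,\,kt+O(km\log M))$ compression with accuracy $\varepsilon$, where*
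$$M=\left\lceil\frac{16k}{\varepsilon}\left(m+4\log\frac k{\varepsilon^2}\right)\right\rceil.$$

*Proof.* *Labels.* A label consists of:

- sizes $s_1,\dots,s_\ell$ with sum at most $k$;
- points $\phi_i$ in the nets of $\mathcal B_{s_i}$, with $|\langle\phi_i,\phi_j\rangle|\le3\gamma$ for $i\ne j$;
- a vector $w$ from a $\gamma$-net of the unit sphere of $\mathbb C^\ell$, of size at most $(3/\gamma)^{2\ell}$.

Its state is the normalization of $\sum w_i\phi_i$. There is also one default label, with state $|0\rangle$ and $Q=\mathrm{Id}$.

*Tests.* Draw the vectors $\chi_i=\chi_{\phi_i}$ independently. Their inner products are at most $5\gamma$ in modulus, so $\sum_i[\chi_i]\le2\,\mathrm{Id}$. Measure each of the $M$ copies with the operators $\frac12[\chi_1],\dots,\frac12[\chi_\ell]$ and their complement. Accept if each of the first $\ell$ outcomes occurs at least $m$ times. Let $Q_a$ be the acceptance operator, averaged over the $\chi_i$.

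*Size of the scheme.* A union bound over disjoint $m$-element sets $I_1,\dots,I_\ell$ of copies gives
$$Q_a\le\sum_{I_1,\dots,I_\ell}\ \bigotimes_{i=1}^\ell\mathbf E\big([\chi_{\phi_i}]^{\otimes I_i}\big),$$
with the identity on the other copies. Sum over the $\phi_i$, dropping the condition on inner products. The sum factorizes, so
$$\sum_aQ_a\le\big(1+2^k(3/\gamma)^{2k}M^{km}e^{kt}\big)\mathrm{Id}.$$

*Encoding.* Given $\rho$, take $\psi=\sum\alpha_ix_i$ as in the hypothesis, with error at most $\operatorname{opt}(\rho)+\varepsilon/4$. Then $\sum|\alpha_i|^2=1+O(k\gamma)$. After adjusting phases, choose net points with $\|\phi_i-x_i\|\le\gamma$.

Call $i$ *visible* if $\langle\phi_i,\rho\phi_i\rangle\ge\varepsilon/(2k)$. Let $\alpha'$ and $\alpha''$ be the visible and invisible parts of $\alpha$. Use the label made of the visible $\phi_i$ and a net point $w$ closest to $\alpha'/|\alpha'|$. If $\alpha'=0$, use the default label. By the triangle and Cauchy–Schwarz inequalities, its state $\psi_a$ satisfies
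$$\begin{aligned}\|\rho^{1/2}\psi\|&\le|\alpha'|\,\|\rho^{1/2}\psi_a\|+|\alpha''|\sqrt{\varepsilon/2}+O(k\gamma)\\&\le\big(\|\rho^{1/2}\psi_a\|^2+\varepsilon/2\big)^{1/2}+O(k\gamma).\end{aligned}$$
For small $c_0$, this gives $\operatorname{err}(\rho,\psi_a)\le\operatorname{opt}(\rho)+\varepsilon$.

Each visible outcome has probability at least $\varepsilon/(8k)$ on each copy. By the Chernoff bound, it occurs fewer than $m$ times with probability at most $\varepsilon^2/k$. So the test accepts with probability at least $1-\varepsilon^2$. ∎

## 5 Upper bound: learning superpositions via compression

### 5.1 Warm-up: an unknown coordinate system

A class is anchored if each member comes close to a fixed finite set in enough coordinate systems.

**Lemma 5.1.** *Let $\mathcal C$ be a finite set of unit vectors, and let $\gamma\le1$. Suppose that $\nu\{U:d(U^\dagger x,\mathcal C)\le\gamma/2\}\ge v>0$ for every $x\in\mathcal B$. Then $\mathcal B$ is $\log(|\mathcal C|/v)$-anchored at precision $\gamma$.*

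*Proof.* Let $\mathcal N\subseteq\mathcal B$ be maximal with pairwise distances greater than $\gamma$. It is countable because $\mathcal H$ is separable. For $\phi\in\mathcal N$, put
$$E_\phi=\{(U,y)\in\mathcal G\times\mathcal C:\ d(Uy,\phi)\le\gamma/2\}.$$
These sets are disjoint. Under the product of $\nu$ and counting measure, each has measure at least $v$. Each has finite measure by Lemma 2.2(a), since $|\langle\phi,Uy\rangle|\ge1/2$ on $E_\phi$. Let $\chi_\phi=Uy$ with $(U,y)$ uniform in $E_\phi$. Then
$$\sum_\phi\mathbf E\big([\chi_\phi]^{\otimes m}\big)\le\frac1v\sum_{y\in\mathcal C}\int[Uy]^{\otimes m}d\nu\le\frac{|\mathcal C|}v\,\mathrm{Id}.\qquad∎$$

For example, $\mathcal C=\{|0\rangle\}$ shows that Gaussian states are $O(n^2\log(2n/\gamma))$-anchored.

### 5.2 Learning general superpositions

Fix $\eta\in(0,1/(12k)]$ and put $\delta=1/(1600kn)$.

**Definition 5.2.** *Blocks* are tuples of Gaussian states, defined recursively. A single Gaussian state is a block. The concatenation of blocks $\mathbf g$ and $\mathbf g'$ is a block if some unit vectors $x\in\operatorname{span}\mathbf g$ and $x'\in\operatorname{span}\mathbf g'$ have $|\langle x,x'\rangle|\ge3\eta$. A block is *centered* if its first entry is within $\delta$ of $|0\rangle$.

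Gaussian unitaries map blocks to blocks. Let $\mathcal B_s$ be the set of unit vectors in spans of blocks of length $s$. Let $\mathcal B_s^0$ be the corresponding set for centered blocks.

**Lemma 5.3.** *For $s\le k$, the set $\mathcal B_s^0$ has a $6\eta$-net $\mathcal C_s\subseteq\mathcal B_s^0$ with $\log|\mathcal C_s|=O(sn^2\log(kn/\eta))$.*

We deduce the main theorem first, and then prove the lemma.

*Proof of Theorem 1.2.* Take $\gamma$ from Lemma 4.4 and $\eta=\gamma/12$. Given $\psi=\sum c_ig_i$, start with the $k$ singleton blocks and concatenate two blocks whenever Definition 5.2 allows it. At the end, unit vectors in the spans of different blocks have inner products below $3\eta$ in modulus. This gives the decomposition required by Lemma 4.4.

Let $x\in\mathcal B_s$ come from a block with first entry $g_1$. Then $U^\dagger x\in\mathcal B_s^0$ whenever $d(U|0\rangle,g_1)\le\delta$. By Lemmas 2.2(b), 5.1 and 5.3, the set $\mathcal B_s$ is $O(sn^2\log(kn/\varepsilon))$-anchored at precision $\gamma$.

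Lemma 4.4 now gives $(M,t)$ compression with
$$t=O(kn^2\log(kn/\varepsilon)),\qquad M=O(k(n+\log(k/\varepsilon))/\varepsilon).$$
Appendix B shows that $\mathcal S_{n,k}$ is stable. Apply Theorem 4.2 with $N=\lceil(t+1)/(\lambda\varepsilon)\rceil$, and replace $\varepsilon$ by $\varepsilon/7$. ∎

### 5.3 Proof of Lemma 5.3

Say that a tuple $\mathbf h$ of Gaussian states *covers* $\mathbf g$ if $d(g_i,h_i)\le\delta$ for all $i$. The next lemma is proved in Section 5.4. Its error is relative to the norm of the sum, so it does not grow with the coefficients.

**Lemma 5.4 (truncation).** *There is an integer $T\le(2kn)^C+C\log(1/\eta)$ with the following property. If $s\le k$ and $\mathbf h$ covers the $s$-tuple $\mathbf g$, then there is a map $\kappa:[s]\to[s]$ such that, for all $c_1,\dots,c_s\in\mathbb C$,*
$$\Big\|\sum_ic_ig_i-\sum_ic_i\,\Pi_T(h_{\kappa(i)})g_i\Big\|\le\eta\,\Big\|\sum_ic_ig_i\Big\|.$$

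We use it first to count the positions of the components.

**Lemma 5.5.** *For $s\le k$, there is a set $\mathcal A_s$ of $s$-tuples such that every centered block of length $s$ is covered by one of them, and $\log|\mathcal A_s|=O(sn^2\log(kn/\eta))$.*

*Proof.* Let $P(\mathbf h)$ be the projection onto the sum of the ranges of the $\Pi_T(h_i)$. Its rank is at most $r=k(T+1)^n$. By Lemma 2.2(a), any two tuples satisfy
$$\int\|P(\mathbf h)UP(\mathbf h')\|^{2m}d\nu\le\int\big(\operatorname{Tr}P(\mathbf h)UP(\mathbf h')U^\dagger\big)^md\nu\le r^{2m}.\tag{2}$$

Let $y_1,y_2,\dots$ be a maximal set of Gaussian states with pairwise distances greater than $\delta/2$. The sets $\mathcal U_j=\{U:d(U|0\rangle,y_j)\le\delta/4\}$ are disjoint, and each has measure at least $v=(c\delta/n)^{n^2+3n}$. Put $\Gamma=v^{-1}(r/\eta)^{2m}$, so that $\log\Gamma=O(n^2\log(kn/\eta))$.

*Construction.* Let $\mathcal A_1=\{|0\rangle\}$. For $s>1$, do the following for every split $s=s_1+s_2$ and every $\mathbf h\in\mathcal A_{s_1}$. Call $\mathbf h'\in\mathcal A_{s_2}$ *compatible* with $U$ if $\|P(\mathbf h)UP(\mathbf h')\|\ge\eta$, and let $N(U)$ count the compatible tuples. Choose $U_j\in\mathcal U_j$ minimizing $N$. By (2) and Markov's inequality,
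$$\sum_jN(U_j)\le\frac1v\int N\,d\nu\le\Gamma|\mathcal A_{s_2}|.$$
Add $(\mathbf h,U_j\mathbf h')$ to $\mathcal A_s$ whenever $\mathbf h'$ is compatible with $U_j$. Then
$$|\mathcal A_s|\le\Gamma\sum_{s_1+s_2=s}|\mathcal A_{s_1}||\mathcal A_{s_2}|.$$
This is the Catalan recurrence, so $|\mathcal A_s|\le(4\Gamma)^{s-1}$.

*Correctness.* Let $(\mathbf g,\mathbf g')$ be a centered block, with $x,x'$ as in Definition 5.2. By induction, some $\mathbf h\in\mathcal A_{s_1}$ covers $\mathbf g$. One of the unitaries $U_j$ chosen for $\mathbf h$ has $d(U_j|0\rangle,g_1')\le\delta$. Then $U_j^\dagger\mathbf g'$ is a centered block, so some $\mathbf h'\in\mathcal A_{s_2}$ covers it.

By Lemma 5.4, $x$ and $x'$ lie within $\eta$ of the ranges of $P(\mathbf h)$ and $U_jP(\mathbf h')U_j^\dagger$, respectively. Hence $\|P(\mathbf h)U_jP(\mathbf h')\|\ge3\eta-2\eta$, and the covering tuple $(\mathbf h,U_j\mathbf h')$ belongs to $\mathcal A_s$. ∎

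*Proof of Lemma 5.3.* Fix $\mathbf h\in\mathcal A_s$, Gaussian unitaries $V_i$ with $h_i=V_i|0\rangle$, and a map $\kappa:[s]\to[s]$. Consider
$$(c_i,q_i)_{i\le s}\ \longmapsto\ \sum_ic_i\,V_{\kappa(i)}\,(e^{q_i})_{\le T},$$
where $(\cdot)_{\le T}$ denotes the Taylor polynomial of degree $T$. This is a polynomial map of degree at most $T+1$ in $s(n^2+3n+2)\le6sn^2$ real variables.

By Lemmas 5.4 and 5.5, every member of $\mathcal B_s^0$ lies within $\eta$ of the image of one such map. By Lemma 2.3, a maximal $6\eta$-separated subset of $\mathcal B_s^0$ has at most $|\mathcal A_s|\,s^s\,(CT/\eta)^{12sn^2}$ elements. ∎

### 5.4 Controlling cancellation

We show that a separated cluster of terms is controlled by the whole sum, however much its terms cancel one another. We begin in one variable. For a polynomial $p$ of degree at most two with $p(0)=0$, write $\|p\|=|p'(0)|+|p''|$.

**Lemma 5.6.** *Let $f=\sum_{j=1}^kc_je^{p_j}$, where the $p_j$ are such polynomials, and suppose $|f(\zeta)|\le e^{2|\zeta|^2}$ on $\mathbb C$. Let $J\subseteq[k]$ and $\sigma\in(0,1]$ satisfy*
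$$\|p_i\|\le1/100,\qquad\|p_i-p_j\|\ge\sigma\qquad(i\in J,\ j\notin J).$$
*Then $f_J=\sum_{i\in J}c_ie^{p_i}$ satisfies $|f_J(\zeta)|\le\exp\big(|\zeta|^2/8+(2k/\sigma)^C\big)$.*

*Proof.* Merge terms with equal exponents, so that the $e^{p_j}$ are linearly independent.

*Annihilating operators.* For $E\subseteq[k]$, the Wronskian of $(e^{p_j})_{j\in E}$ is $W_E\exp(\sum_{j\in E}p_j)$, where $W_E$ is a nonzero polynomial of degree at most $k^2/2$. Let $L_E$ be the monic differential operator of order $|E|$ that annihilates these functions. For $j\notin E$ we have $L_Ee^{p_j}=\pm e^{p_j}W_{E\cup j}/W_E$. By uniqueness of the annihilating operator,
$$L_{E\cup j}=(\partial-u_{E,j})L_E,\qquad u_{E,j}=p_j'+\frac{W_{E\cup j}'}{W_{E\cup j}}-\frac{W_E'}{W_E}.\tag{3}$$
At distance at least $\varrho$ from the zeros of $W_E$ and $W_{E\cup j}$,
$$|u_{E,j}-p_j'|\le k^2/\varrho.\tag{4}$$

*A good point.* Let $O=[k]\setminus J$. Let $O_s$ and $J_t$ consist of the first $s$ elements of $O$ and the first $t$ elements of $J$. Call a point *bad* if it is a zero of some $W_{O_s\cup J_t}$, or of some $p_i'-p_j'$ with $i\in J$ and $j\in O$. There are at most $K=2k^4$ bad points.

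Put $\varrho=32Kk^2/\sigma$ and $R=2K\varrho$. Some $\zeta_0\in[0,R]$ is at distance at least $\varrho$ from every bad point.

Let $\omega_j=\max(1,\|p_j\|)$. For $i\in J$ and $j\in O$, the difference $p=p_i-p_j$ has $\|p\|\ge\sigma\omega_j/2$. It also satisfies $|p'(\zeta_0)|\ge\varrho|p''|$ and $|p'(0)|\le|p'(\zeta_0)|+R|p''|$. Thus $\|p\|\le4K|p'(\zeta_0)|$.

Take $E=O_s\cup J_t$, and let $j$ and $i$ be the next elements of $O$ and $J$. With (4), we obtain
$$|u_{E,i}(\zeta_0)-u_{E,j}(\zeta_0)|\ge\frac{\sigma\omega_j}{8K}-\frac{2k^2}\varrho\ge\frac{\sigma\omega_j}{16K}.\tag{5}$$

*Separating the cluster at $\zeta_0$.* Let $F_{s,t}=L_{O_s\cup J_t}f_J$. Subtracting two instances of (3) removes the derivative:
$$F_{s+1,t}-F_{s,t+1}=(u_{E,i}-u_{E,j})F_{s,t}.$$
Put $x_{s,t}=|F_{s,t}(\zeta_0)|/\prod_{j\in O_s}\omega_j$. By (5),
$$x_{s,t}\le\frac{16K}\sigma\,(x_{s+1,t}+x_{s,t+1})\qquad(s<|O|,\ t<|J|).\tag{6}$$
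On one boundary, $x_{s,|J|}=0$. On the other, $F_{|O|,t}=L_{O\cup J_t}f$, because this operator annihilates $f-f_J$.

Factor the operator by (3), adding the elements of $O$ first. On the unit disc about $\zeta_0$, the factor for index $j$ has $|u_{E,j}|\le\omega_j(R+1)+k^2$. Apply Cauchy's estimate to each factor, shrinking the radius by $1/k$ each time. Each step costs at most $k+\omega_j(R+1)+k^2\le2R\omega_j$. Since $\omega_i=1$ on $J$, we get $x_{|O|,t}\le(2R)^ke^{2(R+1)^2}$. Iterating (6) yields
$$\max_t|F_{0,t}(\zeta_0)|\le(64KR/\sigma)^ke^{2(R+1)^2}\le\exp\big((2k/\sigma)^C\big).\tag{7}$$

*Propagating the bound.* By (3), $F_{0,t}'=u_{J_t,i}F_{0,t}+F_{0,t+1}$, where $i$ is the next element of $J$, and $F_{0,|J|}=0$.

Fix $\zeta$, and put $R'=|\zeta|+R+3$. Some ray from $\zeta_0$ stays at distance at least $1/K$ from all bad points, since each excludes an angle of at most $\pi/K$. Some circle about $\zeta_0$ with radius in $[R'-3,R']$ does the same, since each bad point excludes an interval of radii of length $2/K$.

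Every point of this circle can be reached along the ray and the circle by a path of length at most $5R'$. On that path, (4) gives $|u_{J_t,i}|\le(R+R')/100+k^2K$. By Grönwall's inequality, $\max_t|F_{0,t}|$ grows along it by a factor of at most
$$\exp\Big(5R'\Big(1+k^2K+\frac{R+R'}{100}\Big)\Big)\le\exp\big(|\zeta|^2/8+(2k/\sigma)^C\big).$$
Together with (7), this bounds $f_J=F_{0,0}$ on the circle. The maximum principle gives the bound at $\zeta$. ∎

*Proof of Lemma 5.4.* Join $i$ and $j$ if $d(g_i,g_j)\le\delta$. Let $\kappa$ send each index to the least index in its connected component. Fix a component $J$, with least index $i_0$. Apply a Gaussian unitary so that $h_{i_0}=|0\rangle$, and write the sum as $f=\sum_jc_je^{q_j}$. By homogeneity, it suffices to consider $\|f\|\le1$ and show that $\|f_J-(f_J)_{\le T}\|\le\eta/k$.

For $i\in J$ we have $d(g_i,|0\rangle)\le k\delta$, so $\|q_i\|\le1/(400n)$ by Lemma 2.1(a). For $j\notin J$, either $\|q_j\|>1/(8n)$ or Lemma 2.1(b) applies. In both cases $\|q_i-q_j\|\ge\sigma_0:=c/(kn^2)$.

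For each such pair, define $\pi_{ij}(z)=(b_i-b_j)^{\mathsf T}z$ if $|b_i-b_j|\ge\sigma_0/2$, and $\pi_{ij}(z)=z^{\mathsf T}(A_i-A_j)z$ otherwise. For a standard complex Gaussian vector $X$, we have $\mathbf E(\operatorname{Re}\pi_{ij}(X))^2\ge c\sigma_0^2$.

The Carbery–Wright inequality [7] says that a nonzero real polynomial $p$ of degree at most two satisfies $\Pr[|p(X)|\le\beta\|p\|_{L^2}]\le C\sqrt\beta$. Apply it to the at most $k^2/4$ pairs, and note that $|X|^2\le2n$ with probability at least $1/2$. We obtain a vector $w$ with
$$|w|\le1,\qquad|\pi_{ij}(w)|\ge c\sigma_0/(k^4n)\quad\text{for all pairs.}$$

Let $v$ be any unit vector. The polynomial $\xi\mapsto\pi_{ij}(v+\xi w)$ has degree one or two and leading coefficient $\pi_{ij}(w)$. These polynomials have at most $k^2/2$ roots in total. So some circle $|\xi|=\xi_0\le1$ stays at distance at least $1/(2k^2)$ from all the roots.

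For $\xi$ on this circle, put $y=v+\xi w$. Then $|y|\le2$, and the function $\zeta\mapsto f(\zeta y)$ satisfies the hypotheses of Lemma 5.6 with $\sigma=c\sigma_0/(k^8n)$. The maximum principle in $\xi$ transfers the conclusion to $\xi=0$. Since $v$ was arbitrary,
$$|f_J(z)|\le\Lambda e^{|z|^2/8}\ \text{ on }\mathbb C^n,\qquad\log\Lambda\le(2kn)^C.$$
By orthogonality of the homogeneous parts,
$$2^T\|f_J-(f_J)_{\le T}\|^2\le\|f_J(\sqrt2\,\cdot)\|^2\le2^n\Lambda^2.$$
So $T=\lceil n+2\log_2(k\Lambda/\eta)\rceil$ suffices. ∎

## 6 The lower bound

Cancellation places a large linear space in the closure of the class.

*Proof of Theorem 1.3.* Choose distinct $\alpha_1,\dots,\alpha_{\lfloor k/2\rfloor}\in\mathbb C^n$, and let
$$V=\Big\{\sum_jD(\alpha_j)p_j:\ \deg p_j\le2\Big\}.$$
Polynomial multiples of distinct exponentials are linearly independent, so $V$ has dimension $r=\lfloor k/2\rfloor\binom{n+2}2\ge3$. By Proposition 3.1, every unit vector of $V$ is a limit of members of $\mathcal S_{n,k}$. The risk of a learner is continuous in the state, so its guarantee extends to these vectors.

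Projecting the output onto $V$ and normalizing does not increase the error. For a uniformly random pure state in dimension $r$, every measurement of $N$ copies has average fidelity at most $(N+1)/(N+r)$ [6]. Hence $(r-1)/(N+r)\le\varepsilon$, which gives $N\ge r/(3\varepsilon)=\Omega(kn^2/\varepsilon)$. ∎

## 7 Discussion and open problems

**The logarithmic factor.** In the realizable setting, our bounds differ by a factor of $\log(kn/\varepsilon)$. For $k=1$ this factor is unnecessary [9]. We do not know whether it is needed in general.

**Agnostic rates.** Theorem 1.3 concerns the realizable setting. We have not shown that $kn^2/\varepsilon^2$ is the optimal order for error $\operatorname{opt}+\varepsilon$.

**Simpler measurements.** Gaussian measurements cannot be energy-independent, even for $k=1$ [11]. Can measurements on a few copies at a time match Theorem 1.2?

## Appendix A. Proof of Lemma 2.2

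We use the following published facts.

1. **Displacements** [14]. For trace-class $X$, $\pi^{-n}\int D(\alpha)XD(\alpha)^\dagger d\alpha=(\operatorname{Tr}X)\,\mathrm{Id}$.
2. **Invariant measure** [14, 16]. Write $S|0\rangle\propto e^{z^{\mathsf T}Az/2}$. Then $|\langle0|S|0\rangle|^2=\det(I-A\bar A)^{1/2}$. Haar measure on $\mathrm{Sp}(2n,\mathbb R)$ pushes forward to a multiple of $\det(I-A\bar A)^{-n-1}dA$ on $\{\|A\|<1\}$.
3. **Kashiwara–Vergne** [17]. The representation $S^{\otimes\ell}$ is an orthogonal direct sum of irreducible representations. Each summand contains a nonzero *pluriharmonic* polynomial, meaning one annihilated by every $\sum_{r=1}^\ell\partial_{i,r}\partial_{j,r}$. Here $r$ indexes the copies.
4. **Orthogonality relations** [13, Ch. 14]. Suppose an irreducible unitary representation $\pi$ of a unimodular group has a nonzero square-integrable matrix coefficient. Then there is a constant $\theta_\pi$ with $\int|\langle x,\pi(S)y\rangle|^2dS=\theta_\pi\|x\|^2\|y\|^2$ for all $x,y$.

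Let $\ell=m-1=2n+2$. By fact 2, the measure $|\langle0|S|0\rangle|^{2\ell}dS$ pushes forward to a multiple of Lebesgue measure on $\{\|A\|<1\}$. Normalize $dS$ so that this measure has mass one, and put $d\nu=(m/\pi)^nd\alpha\,dS$.

*Part (a).* Write $S=K_1ZK_2$, where $K_1,K_2$ are passive and $Z$ is a product of single-mode squeezers. In normal order,
$$Z=\prod_{i=1}^ne^{(\tanh s_i)z_i^2/2}\,(\cosh s_i)^{-z_i\partial_i-1/2}\,e^{-(\tanh s_i)\partial_i^2/2}.$$
Tensor powers of passive unitaries preserve pluriharmonic polynomials. Between two such polynomials, the outer factors of $Z^{\otimes\ell}$ act trivially. The middle factor has norm $\prod_i(\cosh s_i)^{-\ell/2}=|\langle0|S|0\rangle|^\ell$. So every pluriharmonic unit vector $p$ satisfies
$$|\langle p,S^{\otimes\ell}p\rangle|\le|\langle0|S|0\rangle|^\ell.$$
By facts 3 and 4, every irreducible summand has $\theta_\pi\le1$. Decompose $x$ and $y$ along the summands. The Minkowski and Cauchy–Schwarz inequalities give
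$$\Big(\int|\langle x,S^{\otimes\ell}y\rangle|^2dS\Big)^{1/2}\le\sum_\pi\|x_\pi\|\|y_\pi\|\le\|x\|\|y\|.$$
Hence $\int S^{\otimes\ell}Y(S^\dagger)^{\otimes\ell}dS\le(\operatorname{Tr}Y)\,\mathrm{Id}$ for every positive trace-class $Y$.

Now rotate the $m$ copies by a real orthogonal matrix with first row $m^{-1/2}(1,\dots,1)$. This commutes with $S^{\otimes m}$ and turns $D(\alpha)^{\otimes m}$ into $D(\sqrt m\,\alpha)\otimes\mathrm{Id}$. By fact 1, the integral in (a) becomes
$$\mathrm{Id}\otimes\int S^{\otimes\ell}Y(S^\dagger)^{\otimes\ell}dS,$$
where $Y$ is the partial trace of the rotated $X$ over the first copy. This proves (a).

*Part (b).* By invariance, take $g=|0\rangle$. Let $u=c\beta/n$. By Lemma 2.1(b) and the triangle inequality, the set in question contains every $D(\alpha)S$ with $|\alpha|\le u$ and $\|A\|\le u$. The first condition has measure $(mu^2)^n/n!\ge u^{2n}$. The second has measure at least $u^{n(n+1)}$, by the normalization of $dS$. ∎

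## Appendix B. Stability of $\mathcal S_{n,k}$

Let $y$ be a unit vector and $x\in\mathcal H$. The function $U\mapsto|\langle x,Uy\rangle|^{2m}$ is integrable by Lemma 2.2(a). It is also uniformly continuous, so it vanishes at infinity. Therefore, if $U_jy$ converges weakly to a nonzero vector, the $U_j$ stay in a compact subset of $\mathcal G$. The limit is then a multiple of $Uy$ for some $U$.

Suppose $\psi_j\in\mathcal S_{n,k}$ converges weakly to $\phi\ne0$. Fix $\eta\le1/(12k)$. By the block decomposition and Lemma 5.3, $\psi_j$ is within $O(k\eta)$ of a vector $\sum_i\alpha_{ij}U_{ij}y_{ij}$, where $|\alpha_{ij}|\le2$, $y_{ij}\in\mathcal C_{s_{ij}}$ and $\sum_is_{ij}\le k$.

The sets $\mathcal C_s$ are finite. So along a subsequence the $s_{ij}$ and $y_{ij}$ do not depend on $j$, the $\alpha_{ij}$ converge, and the $U_{ij}y_{ij}$ converge weakly. By the first paragraph, the weak limit of the sum is a linear combination of at most $k$ Gaussian states. It lies within $O(k\eta)$ of $\phi$. Letting $\eta\to0$ shows that $\phi/\|\phi\|$ is a norm limit of members of $\mathcal S_{n,k}$. ∎
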